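# Limits of Smooth Optimization Reformulations of Finite-Dimensional Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study merit functions for variational inequalities that have bounded level sets and are computed continuously from the values and derivatives of the operator at $m$ points, with arbitrary auxiliary variables. Consider operators with $k$ bounded derivatives on an $n$-dimensional cube, $n\ge2$. If every local minimizer is to yield an $\varepsilon$-solution, then $m>(c_k/\varepsilon)^{(n-1)/k}$, where $c_k>0$ does not depend on $n$. A smooth box constrained reformulation attains this exponent. Under an open, connected condition on the Jacobian that admits the identity, a merit function of this kind whose local minimizers all output exact solutions on the cube exists if and only if the condition implies the P-matrix property. Finally, for solvable monotone polynomial problems of degree $d$ with linear constraints, every stationary point of order $d$ of the merit function of Andreani, Friedlander and Martínez, with complementarity exponent greater than one, gives a solution.

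**Key words.** Variational inequalities, merit functions, box constrained optimization, high-order stationary points, lower bounds.

## 1 Introduction

Given a closed convex set $\Omega\subset\mathbb R^n$ and a mapping $F:\mathbb R^n\to\mathbb R^n$, the variational inequality problem (VIP) asks for $x\in\Omega$ with

$$\langle F(x),y-x\rangle\ge0\quad\text{for every } y\in\Omega. \tag{1}$$

A long line of research replaces (1) by the minimization of a merit function, so that general optimization software can be applied; see (Refs. 1–3). That software finds stationary points or, at best, local minimizers. The approach therefore depends on theorems showing that these points solve (1). The classical ones assume that $F'(x)$ is positive definite, a P-matrix or a $\mathrm P_0$-matrix (Refs. 3–6). Other hypotheses for nonmonotone problems are studied in (Ref. 7).

Andreani, Friedlander and Martínez (Ref. 4) gave a reformulation with simple bounds that is as smooth as the data, so that high-order methods can be applied to it. They asked when its high-order stationary points are solutions, how it compares with other reformulations, and how far the hypotheses on $F'$ can be weakened. Behind these questions lies a more basic one. Can a better merit function, combined with a stronger notion of stationarity, turn the general VIP into a local minimization problem?

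We treat this question for a class of merit functions that contains the usual ones. Write $J(x)=(F(x),F'(x),\dots,F^{(r)}(x))$, where $r\ge0$ is any fixed integer. A *reformulation with $m$ evaluations* consists of a nonempty closed set $Z$, in a space of any finite dimension, and continuous mappings $X_1,\dots,X_m,\Phi$ that do not depend on $F$. It associates to $F$ the problem of minimizing $f_F$ on $Z$, where

$$x^i=X_i\big(z,J(x^1),\dots,J(x^{i-1})\big)\in\mathbb R^n,\qquad f_F(z)=\Phi\big(z,J(x^1),\dots,J(x^m)\big). \tag{2}$$

We call $x^1,\dots,x^m$ the *evaluation points* of $z$, and $x^m$ its *output*. The vector $z$ may contain multipliers, slacks, penalty parameters and copies of $x$. The mappings may involve projections and need not be easy to compute. The regularized gap, D-gap and Fischer–Burmeister functions, and the function of (Ref. 4), all have $m=1$.

We require bounded level sets, for without some such condition the question is empty. Multiplying a nonnegative merit function by $1+e^{-t}$, with a new free variable $t$, removes all local minimizers of positive value and solves nothing.

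Our results are the following.

(a) Let $\Omega$ be a cube, $n\ge2$, and let $F$ and its first $k$ derivatives be bounded by one. For every local minimizer to yield an $\varepsilon$-solution, more than $(c_k/\varepsilon)^{(n-1)/k}$ evaluations are needed for a single value of the merit function. This number is exponential in $n$ at a small fixed accuracy. The exponent is optimal.

(b) On the cube, consider any open, connected condition on $F'$ that admits the identity. Either the condition implies the P-matrix property, and then one evaluation and first-order stationarity suffice, or no reformulation outputs exact solutions at all of its local minimizers.

(c) High order does help for monotone problems. For a solvable problem with linear constraints and a monotone polynomial operator of degree $d$, stationary points of order $d$ of the function of (Ref. 4), with exponent $p>1$, give solutions. This order is independent of $n$ and is sharp for odd $d\ge3$.

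The work closest to (a) comes from complexity theory. Query lower bounds for Brouwer fixed points were proved in (Ref. 8), and the sharp exponent $n-1$ for Lipschitz mappings in (Ref. 9). They limit the total work of an algorithm, so they do not exclude a cheap merit function on which descent is slow but always succeeds. For discrete problems, that possibility is excluded by the black-box separation of PPAD from PLS (Refs. 10–11), which predicts a qualitative form of (a). Our contribution in (a) is the sharp cost, for real-variable merit functions and every degree of smoothness.

The proof uses the path-in-a-tube idea of (Ref. 8), in the form of Pontryagin's framed curves, and the width method for resolution (Refs. 12–13), applied to grids in (Ref. 14). Result (b) has a different origin, since its negative part already holds for $n=1$, where bisection is efficient.

Section 2 contains the lower bound and Section 3 the matching reformulation. Results (b) and (c) are proved in Sections 4 and 5. Section 6 discusses their scope.

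**Notation.** The Euclidean norm and the induced norms of multilinear mappings are written $\|\cdot\|$. The coordinate vectors are $e_1,\dots,e_n$. A point $z\in Z$ is *stationary of order $d$* for $f$ if

$$f(z')\ge f(z)-o(\|z'-z\|^d)\quad\text{as } z'\to z,\ z'\in Z;$$

compare (Ref. 15). Local minimizers are stationary of every order.

A matrix $M$ is a P-matrix if all its principal minors are positive. Equivalently (Ref. 16), $y_i[My]_i\le0$ for all $i$ implies $y=0$.

In Sections 2–4, $\Omega=[-1,1]^n$. A point $x\in\Omega$ is an *$\varepsilon$-solution* if its gap

$$G_F(x)=\max_{y\in\Omega}\langle F(x),x-y\rangle=\sum_{i=1}^n\big(x_iF_i(x)+|F_i(x)|\big) \tag{3}$$

is at most $\varepsilon$. Each term of the sum is nonnegative. For $k\ge1$, $\mathcal F_k$ is the set of $C^\infty$ mappings with $\|F^{(j)}(x)\|\le1$ for all $x\in\mathbb R^n$ and $0\le j\le k$.

## 2 Lower Bound

An *escape procedure* is a deterministic rule, not necessarily continuous, that receives $z\in Z$, inspects $F$ and its derivatives at no more than $m$ adaptively chosen points, and returns a point of $Z$.

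**Theorem 2.1.** For each $k\ge1$ there is $c_k>0$ with the following property. Let $n\ge2$ and $\varepsilon>0$. Consider a reformulation with

$$m\le(c_k/\varepsilon)^{(n-1)/k}$$

evaluations whose level sets are bounded for every $F\in\mathcal F_k$, together with any escape procedure. Then there are $F\in\mathcal F_k$ and a local minimizer $z_*$ of $f_F$ such that:

(a) no evaluation point of $z_*$ is an $\varepsilon$-solution;

(b) the point $z'$ that the escape procedure returns from $z_*$ satisfies $f_F(z')\ge f_F(z_*)$;

(c) the VIP has exactly one solution, which is interior, and $F'$ is nonsingular there.

We build the operators from flows on a grid. Let $N\ge2$, $h=1/(2N)$, and divide

$$Q=[-h/2,\,1/2-h/2]^{n-1}\times[0,1/2]$$

into $N^n$ closed cubes of side $h$, called *cells*. A facet shared by two cells is *inner*. The facet centered at the origin carries an arrow pointing into $Q$, and its cell is the *source*. The other outer facets carry no arrow.

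A *flow* gives each inner facet one of three values: no arrow, or an arrow in either direction. We require that as many arrows enter each cell as leave it, except in one cell, the *sink*, where one more enters than leaves.

A *record* $\alpha$ is an assignment of values to some inner facets, and $|\alpha|$ is their number. Let $W(\alpha)$ be the set of sinks of the flows that extend $\alpha$. We call $\alpha$ *admissible* if $|W(\alpha)|>N^n/2$. The empty record is admissible, since the source can be joined to any cell by a path. Restrictions of admissible records are admissible.

**Lemma 2.1.** If $\alpha$ is admissible and $|\alpha|+1\le N^{n-1}/6$, then any unassigned inner facet can be given a value so that the record remains admissible.

**Proof.** For a set $U$ of cells, let $\partial U$ be the set of inner facets separating $U$ from its complement. Join each ordered pair of cells by the path that corrects the coordinates one after another. A facet is crossed in a given direction by at most $N^{n+1}/4$ of these paths. Hence $|\partial U|N^{n+1}/4\ge|U|(N^n-|U|)$, which gives

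$$\min\{|U|,\,N^n-|U|\}\le N|\partial U|/2. \tag{4}$$

We claim that every record $\beta$ with $W(\beta)\ne\emptyset$ satisfies

$$|\partial W(\beta)|\le2|\beta|. \tag{5}$$

Take a flow extending $\beta$. Let $R$ be the set of cells reachable from its sink by crossing only facets that are unassigned in $\beta$ and carry no arrow in the direction of travel. Along a simple path of this kind, delete the backward arrows and put forward arrows on the empty facets. The sink moves to the end of the path, so $R\subset W(\beta)$.

Every unassigned facet of $\partial R$ carries an arrow leaving $R$. Thus no flow extending $\beta$ has a larger net outflow through $\partial R$. A flow with its sink outside $R$ would have a net outflow larger by one. Therefore $R=W(\beta)$.

Since $R$ contains the sink, its net outflow is at most zero. So $\partial R$ has no more unassigned facets than assigned ones, and (5) follows.

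Now $W(\alpha)$ is the union of the sets $W(\beta)$ for the three extensions $\beta$ to the new facet. One of them has $|W(\beta)|>N^n/6$. By (4) and (5), either $W(\beta)$ or its complement has at most $N|\beta|\le N^n/6$ cells. It must be the complement, so $\beta$ is admissible. □

**Lemma 2.2.** There is $\gamma_k>0$, independent of $n$ and $N$, such that an operator $F\in\mathcal F_k$ can be associated to each flow with these properties:

(a) If two flows agree on the facets of a cell, their operators coincide on a neighborhood of that cell. All the operators coincide on a neighborhood of $\mathbb R^n\setminus\operatorname{int}Q$.

(b) $G_F\ge\gamma_kN^{-k}$ at all points of $\Omega$ outside the interior of the sink.

(c) The VIP has exactly one solution, which is interior, and $F'$ is nonsingular there.

**Proof.** We work in the coordinates $y=x/h$, in which cells have unit side.

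*Curves.* To describe one cell, place its center at the origin. Its facets have centers $u/2$, where $u\in\{\pm e_1,\dots,\pm e_n\}$.

Fix a simple regular $C^\infty$ plane curve from $(1/2,0)$ to $(0,1/2)$ in the closed positive quadrant. We take it to avoid the origin and to run along the axes outside the disc of radius $1/4$. Two nonopposite facets are joined by a copy of this curve, called a *turn*. Opposite facets are joined by a segment.

If the cell is the sink, select one entering facet, with center $u/2$, and give it a *stub*, the segment from $u/2$ to $u/8$. Pair the remaining entering facets with the leaving ones and join each pair. We can use at most one segment between opposite facets, since exchanging the partners of two such segments produces two turns. Fix these choices once for each pattern of arrows on a cell.

Points $p,p'$ on different curves of the cell satisfy $\langle p,p'\rangle\le0$, so $\|p-p'\|\ge\max\{\|p\|,\|p'\|\}$. At most one curve passes through the center, and the others stay a fixed distance away from it. Hence there is an absolute constant $\varrho\in(0,1/8)$ for which the closed normal tubes of radius $\varrho$ are disjoint and have smooth normal coordinates. They meet the boundary of the cell only in discs around the centers of their own facets.

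*Frames.* For each signed coordinate vector $u$, fix an $n\times(n-1)$ matrix $\nu_u$ such that $[\nu_u,u]$ is a rotation, with $\nu_{e_n}=[e_1,\dots,e_{n-1}]$. Parametrize each curve by arc length, $p(s)$, following the arrows. Along a segment or stub with direction $u$, put $\nu(s)=\nu_u$.

Along a turn from direction $u$ to direction $u'$, put

$$\nu(s)=R(s)\,\nu_u\exp(\vartheta(s)S).$$

Here $R(s)$ is the rotation in the plane of the turn taking $u$ to the tangent vector at $p(s)$. The fixed smooth function $\vartheta$ passes from $0$ to $1$ on the part of the curve where $\|p(s)\|<1/4$. The skew-symmetric matrix $S$ is chosen so that the final frame is $\nu_{u'}$. This is possible with $\|S\|\le\pi$, because every rotation of $\mathbb R^{n-1}$ has such a logarithm.

*The operator.* Let $\mu:\mathbb R^{n-1}\to[0,1]$ be a fixed smooth function of $\|\xi\|^2$, equal to $1$ for $\|\xi\|\le\varrho/2$ and to $0$ for $\|\xi\|\ge\varrho$. Put

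$$B(\xi)=e_n+\mu(\xi)(\xi,-2).$$

If the last component has modulus at most $1/2$, then $1/4\le\mu\le3/4$ and $\|\xi\|\ge\varrho/2$. Hence $\|B\|\ge\varrho/8$ everywhere.

In each tube define $V(p(s)+\nu(s)\xi)=B(\xi)$. For the stub use instead

$$V(p(s)+\nu(s)\xi)=e_n+\tau(s)\mu(\xi)(\xi,-2). \tag{6}$$

Here $\tau$ is a fixed smooth nonincreasing function, equal to $1$ near the facet and to $0$ near the other end, with $\tau'\ne0$ where $\tau=1/2$.

Return to the global coordinates $y=(\hat y,y_n)$. Set $V=e_n$ on the rest of the half-space $y_n\ge0$. For $y_n\le0$, set

$$V(y)=B(\hat y)+\chi(y_n)\Big(\frac{\hat y}{\sqrt{1+\|\hat y\|^2}},\,0\Big),$$

where $\chi$ is smooth, $0\le\chi\le1$, $\chi=0$ on $[-1/2,0]$ and $\chi=1$ on $(-\infty,-1]$.

Near a facet with center $c$ and an arrow in direction $u$, the definitions on both sides give $V(y)=B(\nu_u^T(y-c))$. Near a facet without an arrow, $V=e_n$. So $V$ is $C^\infty$ and has the locality property (a).

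In a tube, $s$ is a fixed smooth function of at most two coordinates, and $\xi=\nu(s)^T(y-p(s))$. Since $\|S\|\le\pi$, the chain rule bounds $V$ and its first $k$ derivatives by a constant $C_k$ independent of $n$ and $N$. The same is true for $y_n\le0$. Thus

$$F(x)=C_k^{-1}h^kV(x/h)$$

belongs to $\mathcal F_k$.

*The gap.* We bound the sum (3), with $V(x/h)$ in place of $F(x)$, outside the interior of the sink.

- On $Q$, all $|x_i|\le1/2$, so the sum is at least $\|V\|/2\ge\varrho/16$.
- At the other points with $x_n\ge0$, we have $V=e_n$, and the sum is at least $1$.
- If $x_n\le0$, the first $n-1$ components of $V$ form a nonnegative multiple $\hat V$ of $\hat y$, and they contribute at least $\|\hat V\|$. For $x_n\ge-1/2$, the sum is therefore at least $\|V\|/2\ge\varrho/16$.
- If $x_n\le-1/2$, then $\chi=1$. Either $\|\hat y\|\ge\varrho/2$ and $\|\hat V\|\ge\varrho/4$, or $V_n=-1$ and the last term is at least $1$.

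This proves (b), with $\gamma_k=\varrho/(2^{k+4}C_k)$. In the sink, solutions are zeros of $F$. By (6), the only zero has $\xi=0$ and $\tau=1/2$. There, the derivative of $V$ with respect to $(\xi,s)$ is $\operatorname{diag}(1/2,\dots,1/2,-2\tau')$, which proves (c). □

**Proof of Theorem 2.1.** Take $c_k=\gamma_k/74^k$ and $N=\lceil72(c_k/\varepsilon)^{1/k}\rceil$. Since $m\ge1$, we have $\varepsilon\le c_k$, and so $N\le73(c_k/\varepsilon)^{1/k}$. Therefore

$$\gamma_kN^{-k}>\varepsilon,\qquad N^{n-1}\ge72^{n-1}m\ge36nm. \tag{7}$$

By Lemma 2.1, admissible records can be extended at arbitrary facets up to size $6nm$.

Say that $F$ is *compatible* with $\alpha$ if it is the operator of a flow extending $\alpha$. Let $E_\alpha$ be the union of $\mathbb R^n\setminus\operatorname{int}Q$ and the cells whose inner facets are all assigned by $\alpha$. This set is closed. By Lemma 2.2(a), the finitely many compatible operators coincide on a neighborhood of it.

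For admissible $\alpha$, let $Z_\alpha$ be the set of $z\in Z$ whose evaluation points, for a compatible $F$, all lie in $E_\alpha$. By induction on $i$ in (2), neither $Z_\alpha$ nor the restriction $f_\alpha$ of $f_F$ to $Z_\alpha$ depends on the compatible operator chosen. The set $Z_\alpha$ is closed. Define

$$v_*=\inf\{f_\alpha(z):\ \alpha\text{ admissible},\ |\alpha|\le2nm,\ z\in Z_\alpha\}. \tag{8}$$

We use the following fact.

(∗) If $\alpha$ is admissible, $|\alpha|\le4nm$ and $z\in Z$, then $f_F(z)\ge v_*$ for some $F$ compatible with $\alpha$.

To prove it, compute the points (2) in order. Whenever $x^i\in Q$, choose a cell containing it and extend the record admissibly to the inner facets of that cell. This determines $J(x^i)$. The final record $\alpha'$ has size at most $6nm$. Its restriction $\alpha''$ to the facets of the chosen cells is admissible, has size at most $2nm$, and satisfies $z\in Z_{\alpha''}$. Any $F$ compatible with $\alpha'$ has $f_F(z)=f_{\alpha''}(z)\ge v_*$.

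The same construction, started from the empty record, shows that the set in (8) is nonempty. There are finitely many records and the level sets are compact. So the infimum is attained at some pair $(\alpha_*,z_*)$.

For $z$ near $z_*$, the evaluation points stay in the neighborhood of $E_{\alpha_*}$ on which all compatible operators coincide. Hence $f_F(z)$ is the same for all of them, and by (∗) it is at least $v_*$. Thus $z_*$ is a local minimizer of $f_F$ for *every* $F$ compatible with $\alpha_*$.

If a cell whose inner facets are all assigned by $\alpha_*$ were the sink of one extension, it would be the sink of all of them. This contradicts admissibility. So $E_{\alpha_*}$ misses the interior of the sink, and (a) follows from Lemma 2.2(b) and (7).

Finally, run the escape procedure from $z_*$, extending $\alpha_*$ as above at each point it inspects. It returns some $z'$, and the record then has size at most $4nm$. Applying (∗) to this record and $z'$ gives an operator satisfying (b). Lemma 2.2(c) gives (c). □

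## 3 A Matching Reformulation

The next theorem shows that the exponent in Theorem 2.1 cannot be improved. It also shows that stationarity of order greater than two does not lower it.

**Theorem 3.1.** Let $n\ge2$, $k\ge1$ and $0<\varepsilon\le1$. There is a reformulation in which $Z$ is a bounded box, the mappings in (2) are $C^\infty$, and

$$m\le C(n,k)\,\varepsilon^{-(n-1)/k},$$

such that, for every $F\in\mathcal F_k$:

(a) at each first-order stationary point, some evaluation point is an $\varepsilon$-solution;

(b) at each second-order stationary point, the output is an $\varepsilon$-solution.

**Proof.** A variable $t\in[-1,1]$ selects the slice $\Omega_t=\{x\in\Omega:x_1=t\}$. By (3),

$$|G_F(x)-G_{\tilde F}(x)|\le2\sqrt n\,\|F(x)-\tilde F(x)\|. \tag{9}$$

Define $\delta$ by $2\sqrt n\,\delta^k=\varepsilon/8$, and let $L=\lceil\sqrt n/\delta\rceil$. Divide $\Omega_t$ into $L^{n-1}$ equal cubes. Let $\theta(t)$ list the derivatives of $F$ of orders $0,\dots,k-1$ at their centers. On each cube, the corresponding Taylor polynomial $T$ satisfies $\|F-T\|\le\delta^k$. Hence $|G_F-G_T|\le\varepsilon/8$ there.

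*Candidates.* On one cube, $G_T$ depends continuously on a parameter formed by $t$ and the Taylor coefficients. This parameter ranges in a bounded subset of $\mathbb R^P$, where $P=P(n,k)$. We construct $P+1$ points of the cube, smooth in the parameter, such that one of them always minimizes $G_T$ within $\varepsilon/8$.

Use the standard $P+1$ cubical tilings of $\mathbb R^P$ of side $\eta$, shifted by $i\eta(1,\dots,1)/(P+1)$ for $i=0,\dots,P$. Each coordinate of a parameter is within $\eta/(2P+3)$ of a wall for at most one tiling. So, for some tiling, the parameter lies in the *core* of a tile, meaning that it is farther than this from all walls.

For each tiling, define the last $n-1$ coordinates of a candidate as follows. On each core, they are those of a minimizer of $G_T$ for the parameter at the center of the tile. Toward the walls, they pass smoothly to those of the center of the cube. The first coordinate is $t$. For small $\eta$, uniform continuity gives the required accuracy.

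We obtain $K=(P+1)L^{n-1}$ candidates $p^1(t),\dots,p^K(t)\in\Omega_t$. Call the slice *free* if $G_F>\varepsilon/2$ on it. If it is not free, some candidate has gap at most $\varepsilon/2+3\varepsilon/8<\varepsilon$.

*Direction of motion.* Let $\Pi$ be the projection on $\Omega$. The solutions of the VIP are the zeros of $x-\Pi(\Pi x-F(\Pi x))$, and this mapping has degree one on $(-2,2)^n$. For a free slice, let $\deg(F,t)$ be its degree on $(-2,t)\times(-2,2)^{n-1}$. This equals $0$ if $t=-1$ and $1$ if $t=1$.

Let $A_+$ and $A_-$ be the sets of pairs $(t,\theta(t))$ that arise from free slices of operators in $\mathcal F_k$ with degree $\ge1$ and $\le0$, respectively. These bounded sets are a positive distance apart.

Indeed, suppose that the data of two free slices $(F,t)$ and $(\tilde F,\tilde t)$ are within a small distance $\zeta$. Then $\|F-\tilde F\|\le2\delta^k+O(\zeta)$ on $\Omega_t$, uniformly in the operators. By (9), no convex combination of $F$ and $\tilde F$ has a solution on $\Omega_t$. Since gaps are uniformly Lipschitz, $\tilde F$ has no solution between the two slices. So the two degrees agree.

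Consequently, there is a $C^\infty$ function $\sigma$ equal to $1$ near $A_+$ and to $-1$ near $A_-$.

*The merit function.* Let $a(x,w)\ge0$ be a $C^\infty$ function that is positive exactly where $\sum_i(x_iw_i+|w_i|)<\varepsilon$. Put $a_i(t)=a(p^i(t),F(p^i(t)))$ and $\bar a=\sum_ia_i/K$. For $y\in[0,K+1]^K$ and $S=\sum_iy_i$, define

$$f_F(t,y)=t\,\sigma(t,\theta(t))+\bar a(t)\big(S^2-\tfrac14\|y\|^2-S\big)-\sum_{i=1}^Ka_i(t)y_i.$$

The output is $\sum_iy_ip^i(t)/\omega(S)$, where $\omega$ is smooth and positive, with $\omega(S)=S$ for $S\ge1/2$. There are $L^{n-1}+K+1$ evaluations.

If all $a_i(t)=0$, the slice is free. Also all $a_i'(t)=0$, since the $a_i$ are smooth and nonnegative on $\mathbb R$. Thus $\partial f_F/\partial t=\pm1$, with value $-1$ if $t=-1$ and $1$ if $t=1$. Such a point is not stationary. This proves (a).

At a second-order stationary point we therefore have $\bar a>0$. Put $b_i=a_i/\bar a\in[0,K]$, and note that some $b_j\ge1$. The vector $y$ is second-order stationary for a quadratic with partial derivatives

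$$2S-y_i/2-1-b_i.$$

These exclude $y=0$ and $y_i=K+1$. Two positive coordinates are excluded by the negative curvature along $e_i-e_l$. So $y=Se_i$, with $3S/2=1+b_i$.

If $b_i=0$, then $S=2/3$, and the partial derivative in $y_j$ is at most $4/3-2<0$, which is impossible. Hence $a_i>0$, and the output $p^i(t)$ is an $\varepsilon$-solution. □

## 4 Exact Reformulations

We now ask which conditions on the Jacobian allow a finite number of evaluations to give exact solutions. A reformulation is *exact* for $F$ if $f_F$ has bounded level sets and the output of each local minimizer solves the VIP. We do not require every solution to correspond to a minimizer, or $f_F$ to vanish at solutions.

For a set $\mathcal M$ of $n\times n$ matrices, let $\mathcal C(\mathcal M)$ be the class of $C^\infty$ mappings with $F'(x)\in\mathcal M$ for all $x$. On the cube, a natural variant of the problem in (Ref. 4) is

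$$\min\ \|F(x)-v+y\|^2+\sum_{i=1}^n\big[(1+x_i)v_i+(1-x_i)y_i\big]\quad\text{s.t. } x\in\Omega,\ v\ge0,\ y\ge0. \tag{10}$$

**Theorem 4.1.** Let $n\ge1$, and let $\mathcal M$ be an open, connected set of matrices that contains the identity. The following are equivalent:

(a) Some reformulation is exact for all $F\in\mathcal C(\mathcal M)$.

(b) Every matrix in $\mathcal M$ is a P-matrix.

(c) For all $F\in\mathcal C(\mathcal M)$, the component $x$ of every first-order stationary point of (10) solves the VIP.

The implication from (b) to (c) is of classical type; compare (Ref. 6). The new assertion is that (a) implies (b).

**Proof.** Assume (b), and let $(x,v,y)$ be stationary. Put $w=F(x)-v+y$ and $\tilde x=x-2w$. Stationarity in $v$ and $y$ gives $\tilde x\in\Omega$, with $\tilde x_i=-1$ if $v_i>0$ and $\tilde x_i=1$ if $y_i>0$. Stationarity in $x_i$, tested in the direction $\tilde x_i-x_i$, gives

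$$4w_i[F'(x)^Tw]_i+(1+x_i)v_i+(1-x_i)y_i\le0.$$

Since $F'(x)^T$ is a P-matrix, $w=0$. The complementarity terms then vanish, and (c) follows.

The $i$th term of the sum in (10) is at least $2\min\{v_i,y_i\}$, and $v-y$ is bounded on level sets. So the level sets are bounded, and (c) implies (a).

Assume now that (a) holds and (b) fails.

*Step 1. Reduction to one variable.* By connectedness, $\mathcal M$ contains a matrix $M^0$ on the boundary of the set of P-matrices. Its principal minors are nonnegative and one of them vanishes. Let $I$ be a minimal index set with $\det M^0_{II}=0$, and fix $j\in I$.

Add a small $\kappa>0$ to the diagonal entries outside $I$, obtaining $M\in\mathcal M$. For every index set $K$,

$$\det M_{KK}=\sum_{L\subset K\setminus I}\kappa^{|L|}\det M^0_{K\setminus L,\,K\setminus L}\ \ge0.$$

The inequality is strict if $j\notin K$, because of the term $L=K\setminus I$. Thus deleting row and column $j$ of $M$ leaves a P-matrix, and $M+\lambda e_je_j^T$ is a P-matrix for every $\lambda>0$. Moreover, there is a vector $d$, supported in $I$, with $[Md]_I=0$ and $d_j=1$.

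Let $a_i=0$ for $i\in I$ and $a_i=-1$ otherwise. Choose $q$ so that $[Ma+q]_i$ equals $0$ for $i\in I$ and $1$ otherwise. For some $\eta\in(0,1/2)$, all the points $a+td$ with $|t|\le2\eta$ solve the VIP for $Mx+q$. For $g\in C^\infty(\mathbb R)$, put

$$F_g(x)=Mx+q+g(x_j)e_j.$$

Every solution $x$ of the VIP for $F_g$ satisfies

$$x_j\,g(x_j)\le0,\qquad\text{and}\qquad g(x_j)=0\ \text{ if } |x_j|\le2\eta. \tag{11}$$

To see this, let $|t|\le2\eta$ and $y=x-a-td$. The two variational inequalities give $y_i[My]_i\le0$ for $i\ne j$. If $|x_j|\le2\eta$, take $t=x_j$. Then $y_j=0$, so $y=0$, and $g(x_j)=[F_g(x)]_j=0$.

In general, take $t=0$. We must have $y_j[My]_j\ge0$, since otherwise $y$ would contradict the P-matrix property of $M+\lambda e_je_j^T$ for small $\lambda$. This says that $x_j[Mx+q]_j\ge0$. Since (1) gives $x_j[F_g(x)]_j\le0$, we obtain (11).

*Step 2. A sequence of finite families.* Write $f_g$ for $f_{F_g}$. Choose a smooth $g_0$ that vanishes on $[-\eta,\eta]$ and has $tg_0(t)>0$ elsewhere, with $\sup|g_0'|$ small. The set

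$$Z_0=\{z\in Z:f_{g_0}(z)\le\min f_{g_0}+1\}$$

is compact. By (2), the evaluation points and $f_g(z)$ are jointly continuous in $z$ and $g$, for uniform convergence of $g$ and its first $r+1$ derivatives.

Hence $g_0$ has an open neighborhood $\mathcal N$ in which $F_g\in\mathcal C(\mathcal M)$ and $|f_g-f_{g_0}|<1/3$ on $Z_0$. For $g\in\mathcal N$, minimizers of $f_g$ on $Z_0$ are interior to $Z_0$ relative to $Z$. They are therefore local minimizers on $Z$.

Apply the middle-thirds construction to $[-\eta,\eta]$. The open intervals removed at stage $l$ have *level* $l$, and $C_l$ is the union of the $2^l$ remaining closed intervals. For each removed interval $H$, fix a $C^\infty$ function $\psi_H\ge0$ that is positive exactly on $H$. Given $\delta_1,\dots,\delta_l>0$, let $\mathcal K_l$ be the finite set of functions

$$g_0+\sum_{i=1}^l\delta_i\sum_{H\text{ of level }i}\pm\,\psi_H,$$

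with independent signs. By (11), every solution for $g\in\mathcal K_l$ has $x_j\in C_l$.

Say that $(z,g)$ *meets level $i$* if the $j$th coordinate of some evaluation point lies in an interval of level $i$. We claim that the $\delta_l$ can be chosen successively so that $\mathcal K_l\subset\mathcal N$ and every minimizer of $f_g(z)$ over $Z_0\times\mathcal K_l$ meets all the levels $1,\dots,l$. For $l=m+1$ this is impossible, so the claim completes the proof.

*Step 3. Proof of the claim.* There is nothing to prove for $l=0$. Assume the claim for $l-1$. As $\delta_l\to0$, minimizers over $Z_0\times\mathcal K_l$ accumulate only at minimizers over $Z_0\times\mathcal K_{l-1}$. Meeting a level is an open condition. So we can fix $\delta_l$ such that $\mathcal K_l\subset\mathcal N$ and all minimizers meet levels $1,\dots,l-1$.

Suppose that a minimizer $(z,g)$ does not meet level $l$. Let $t(z,g)$ be the $j$th coordinate of the output. By exactness, it lies in a component $D$ of $C_l$.

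Exactly one interval $H$ of level $l$ is adjacent to $D$. All derivatives of $\psi_H$ vanish outside $H$, so reversing its sign in $g$ changes neither the evaluation points of $z$ nor $f_g(z)$. We may therefore assume that $g$ has the same sign $\sigma\in\{-1,1\}$ immediately to the left and to the right of $D$. Choose a closed interval $D'\subset(-2\eta,2\eta)$, containing $D$ in its interior, with $\sigma g>0$ on $D'\setminus D$.

Consider the compact set

$$U=\{z'\in Z_0:t(z',g)\in D'\}.$$

It contains $z$, so every minimizer $z'$ of $f_g$ on $U$ also minimizes $f_g$ on $Z_0$. By exactness $t(z',g)\in D$, and hence $z'$ is interior to $U$ relative to $Z$.

As $\delta\downarrow0$, the minimizers of $f_{g+\sigma\delta}$ on $U$ accumulate only at such points $z'$. For small $\delta$, they are local minimizers on $Z$ whose outputs have $j$th coordinate in $D'$. But $g+\sigma\delta$ belongs to $\mathcal N$ and has no zero in $D'$. By (11), these outputs are not solutions, which contradicts (a). □

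The homotopy algorithm of (Ref. 4) is designed for operators that become monotone when a multiple of the identity is added. For this class, a single exact minimization of the form (2) is not available.

**Corollary 4.1.** For no $\rho>0$ is there a reformulation that is exact for all $C^\infty$ operators with $F'(x)+\rho I$ positive definite everywhere.

**Proof.** The corresponding set $\mathcal M$ is open and convex, and it contains $I$ and $-\rho I/2$. □

## 5 Monotone Problems

Monotonicity is not an open condition, so Theorem 4.1 does not apply to it. In this section,

$$\Omega=\{x\in\mathbb R^n:Ax=b,\ \bar x\ge0\},\qquad\bar x=(x_1,\dots,x_s).$$

The reformulation of (Ref. 4), with $\rho_1,\rho_2>0$ and $p>1$, is then

$$\min\ f(x,u,v)=\|F(x)+A^Tu-(v,0)\|^2+\rho_1\|Ax-b\|^2+\rho_2(\bar x^Tv)^p\quad\text{s.t. }\bar x\ge0,\ v\ge0. \tag{12}$$

First-order stationarity suffices for feasible monotone linear complementarity problems (Ref. 17), but not for nonlinear ones (Ref. 4, Example 3.1). The next theorem identifies the order needed for polynomials. The last step of its proof is a local-to-global argument, of which an analogue for convex polynomials appears in (Ref. 18).

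**Theorem 5.1.** Assume that $F$ is monotone on $\mathbb R^n$ and that the VIP has a solution. Let $z=(x,u,v)$ be feasible for (12), and suppose that one of the following holds:

(a) $F$ is polynomial of degree at most $d$, where $d\ge1$, and $z$ is stationary of order $d$;

(b) $F$ is real analytic and $z$ is stationary of every order.

Then $f(z)=0$, and $x$ solves the VIP.

**Proof.** Put $w=F(x)+A^Tu-(v,0)$ and $\kappa=p\rho_2(\bar x^Tv)^{p-1}$. We begin as in (Ref. 4). First-order stationarity gives $\alpha,\beta\ge0$ with $\alpha^T\bar x=\beta^Tv=0$ and

$$2F'(x)^Tw+2\rho_1A^T(Ax-b)=(\alpha-\kappa v,0),\qquad Aw=0,\qquad2\bar w=\kappa\bar x-\beta. \tag{13}$$

Multiplying the first equation by $2w^T$ gives

$$4w^TF'(x)w+\kappa^2\bar x^Tv+\alpha^T\beta=0.$$

All three terms are nonnegative. Hence $\bar x^Tv=0$, $\kappa=0$, and

$$w^TF'(x)w=0,\qquad\bar w\le0,\qquad\langle F(x),w\rangle=\|w\|^2. \tag{14}$$

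Let $D(y)=\langle F(y)-F(x),y-x\rangle\ge0$. We claim that

$$D(x-tw)=0\quad\text{for all }t\in\mathbb R. \tag{15}$$

For affine $F$, this follows from (14). So assume that $z$ is stationary of order $d\ge2$.

Put $\Omega'=\{y:Ay=Ax,\ \bar y\ge0\}$. The vector $\nu=A^Tu-(v,0)$ is normal to $\Omega'$ at $x$. For $t>0$, let $x_t$ solve the strongly monotone problem on $\Omega'$ with operator $F(y)+(y-x)/t$. Then

$$w_t:=(x-x_t)/t=F(x_t)+\nu_t,$$

where $\nu_t$ is normal to $\Omega'$ at $x_t$. Monotonicity of the normal cone gives $\langle w-w_t,w_t\rangle\ge D(x_t)/t$. With $\epsilon_t=\|w-w_t\|$, it follows that

$$\|w\|^2-\|w_t\|^2\ge\epsilon_t^2+2D(x_t)/t. \tag{16}$$

In particular, $x_t-x=O(t)$. Since $x_t-w\in\Omega'$, we have $\langle\nu_t,w\rangle\ge0$. By (14), $\langle w_t,w\rangle\ge\|w\|^2-O(t)$. Together with $\|w_t\|\le\|w\|$, this gives $\epsilon_t\to0$, and so

$$\nu_t-\nu=O(t+\epsilon_t)\to0.$$

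The polyhedron $\Omega'$ has finitely many normal cones, all closed. Thus, for small $t$, $\nu$ is also normal at $x_t$. Then $\langle\nu,x_t-x\rangle=0$, which means that $v^T\bar x_t=0$.

By Hoffman's theorem (Ref. 19), the distance to the solution set of a consistent linear system is at most a constant times the violation, where the constant depends only on the matrix. Apply it at $(u,v)$ to

$$A^Tu'-(v',0)=\nu_t,\qquad v'\ge0,\qquad v'_i=0\ \text{ if }[x_t]_i>0.$$

Only finitely many matrices occur. We obtain a feasible point $z_t=(x_t,u_t,v_t)$ with

$$z_t-z=O(t+\epsilon_t),\qquad f(z)-f(z_t)=\|w\|^2-\|w_t\|^2.$$

Stationarity of order $d$ and (16) now give $\epsilon_t^2+2D(x_t)/t=o((t+\epsilon_t)^d)$. Since $d\ge2$, we conclude that $\epsilon_t^2=o(t^d)$ and $D(x_t)=o(t^{d+1})$.

As $D$ is smooth and nonnegative, for $y$ near $x$ and small $\xi$ we have

$$D(y+\xi)\le D(y+\xi)+D(y-\xi)\le2D(y)+C\|\xi\|^2.$$

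Taking $y=x_t$ and $\xi=t(w_t-w)$ yields $D(x-tw)=o(t^{d+1})$. In case (a), this function of $t$ is a polynomial of degree at most $d+1$. In case (b), it is analytic and the estimate holds for all $d$. This proves (15).

By (15), the nonnegative function $y\mapsto\langle F(y)-F(x-tw),\,y-x+tw\rangle$ vanishes at $y=x$. Its gradient is zero there, so

$$F(x-tw)=F(x)+tc,\qquad c=F'(x)^Tw.$$

Let $x_*$ solve the VIP. By monotonicity,

$$\langle F(x)+tc-F(x_*),\,x-x_*-tw\rangle\ge0\quad\text{for all }t\in\mathbb R.$$

Since $\langle c,w\rangle=0$, the left side is affine in $t$, and its slope must vanish. Using (13) and (14), this gives

$$\langle F(x_*),w\rangle=\|w\|^2+\langle c,x_*-x\rangle=\|w\|^2+\rho_1\|Ax-b\|^2+\tfrac12\alpha^T\bar x_*\ \ge f(z).$$

Since $x_*-w\in\Omega$, (1) gives $\langle F(x_*),w\rangle\le0$. Therefore $f(z)=0$, and $x$ solves the VIP. □

**Example 5.1.** The order cannot be lowered. Let $d\ge3$ be odd, $\Omega=\mathbb R_+$ and $F(x)=x^d-1$. At feasible points near the origin, $f(x,v)\ge1-2x^d$. So $(0,0)$ is stationary of order $d-1$, although the only solution is $x=1$.

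**Example 5.2.** The theorem does not extend to nonlinear constraints. Let $F\equiv-1$ and $\Omega=\{x\in\mathbb R:x^2-1\le0\}$. With unit weights and $p=2$, the function of (Ref. 4) is

$$(2xy-1)^2+(z+x^2-1)^2+(yz)^2,\qquad y\ge0,\ z\ge0.$$

It is at least $1$ when $x<0$. Thus $(x,y,z)=(-1/2,0,3/4)$ is a local minimizer, although the only solution is $x=1$.

## 6 Final Remarks

High-order stationarity removes the degenerate stationary points of (12) for solvable monotone polynomial problems. It does not make the general problem cheap to reformulate. On the cube, with $n\ge2$ and $k$ fixed, a merit function of the form (2) with bounded level sets needs on the order of $\varepsilon^{-(n-1)/k}$ evaluations if all its local minimizers are to give $\varepsilon$-solutions. This is the cost of sampling a whole cross-section of the feasible set. For exact outputs, no open, connected condition on the Jacobian that admits the identity can go beyond P-matrices.

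These conclusions are limited to the model (2). They do not cover merit functions that depend on $F$ at infinitely many points, such as a potential or the dual gap function, or those that use a formula for $F$. They also leave room for methods that succeed from particular starting points.

The following questions remain open:

(a) Can the conclusion of Theorem 3.1(b) be obtained from first-order stationarity, with the same order of $m$?

(b) Which conditions on $F'$ allow a bounded number of evaluations when it suffices that some evaluation point, rather than the output, be a solution? Theorem 4.1 does not address this weaker requirement.

(c) What replaces the P-matrix property in Theorem 4.1 on general convex sets?
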